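\documentclass[reqno]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\w}{\omega}
\newcommand{\g}{\gamma}
\newcommand{\ti}{\theta}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\dens}{dens}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Universal Stable Sampling]{Universal Stable Sampling in Unions of Shift-Invariant Spaces}
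\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lu and Do, and later Anastasio and Cabrelli, gave a lower bound for the rate at which a union of shift-invariant spaces can be stably sampled. We prove that every larger rate is sufficient, and that the sampling operator can be chosen without knowing the spaces. For each $R>0$ there is one smooth, localized sampling set of rate $R$ that is stable on every finitely generated shift-invariant space of density less than $R$, over any lattice, whose generators decay exponentially. The same set is stable on all finite unions, and all compact analytic families, of such spaces over a common lattice for which the lower bound is less than $R$. No frame condition is imposed, and the sums of the subspaces need not be closed. If the lattice is known, the translates of a single function suffice. Exponential decay can be weakened to quasi-analytic decay, and this is the exact threshold. The critical rate cannot be reached in general.
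\end{abstract}

\maketitle

\section{Introduction}

In the sampling theory of Lu and Do \cite{DL08}, a signal lies in one of several subspaces, but we are not told in which one. When the subspaces are finitely generated shift-invariant spaces (FSISs) of $L^2(\R^n)$, this model includes multiband signals, sparse expansions, and trains of pulses with unknown parameters. The basic question is how many measurements per unit volume are needed to recover such signals in the presence of noise.

To be more precise, let $\chi=\bigcup_{\g\in\Gamma}S_\g$ be a union of FSISs, and suppose that we measure the inner products of a signal with the functions of a sampling set. The resulting operator is stable on $\chi$ exactly when it is stable, with common constants, on all the spaces $\overline S_{\g,\ti}:=\overline{S_\g+S_\ti}$. Lu and Do characterized the stable sampling sets formed by the integer translates of finitely many functions. Anastasio and Cabrelli \cite{AC09} extended the characterization to spaces without Riesz bases of translates and to sums that are not closed. A consequence of these results is that the number of functions, which is the sampling rate, is at least
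\begin{equation}\label{bound}
\sup_{\g,\ti\in\Gamma}\len(\overline S_{\g,\ti}),
\end{equation}
where $\len$ is the minimal number of generators. The characterizations test a given sampling set. They do not tell us whether some sampling set passes the test, or whether (\ref{bound}) is the true rate.

Constructions are known for particular models. Eldar \cite{Eld09} treated spaces spanned by a few out of finitely many known generators, and Gedalyahu and Eldar \cite{GE10} treated a known pulse with unknown delays. Antezana, Carbajal and Romero \cite{ACR23} obtained random periodic sampling sets of density of order $k\log k$ for a given space with $k$ orthonormal generators having distinct frequency profiles. For a given Paley-Wiener space, Bownik and van Velthoven \cite{BvV25} found sampling sets of density arbitrarily close to Landau's bound \cite{Lan67}.

The work closest to ours is that of Olevskii and Ulanovskii \cite{OU08} and of Matei and Meyer \cite{MM10}. They discovered \emph{universal} sets of density $R$, which are stable for every Paley-Wiener space whose spectrum is compact and has measure less than $R$. See \cite{BFLT26} for recent results on the corresponding uniqueness problem. We do not know of an earlier universal stability theorem for shift-invariant spaces with unknown generators.

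Two difficulties appear for general generators. The first comes from the sums that are not closed, whose role was pointed out in \cite{AC09}. Normalized differences of signals from two spaces can escape to high frequencies, even if the generators are Schwartz functions, and then no finite rate is enough (Example \ref{example}). The second is that the integer translates of finitely many functions are never universal: they always fail on some space with one smooth, compactly supported generator.

In this article we show that (\ref{bound}) is the exact threshold once the sampling set is not required to be shift-invariant, and that the sampling set can be fixed before the model. For each $R>0$ we construct one localized sampling set of rate $R$ that is stable on every FSIS of density less than $R$, over any lattice, whose generators have exponential or, more generally, quasi-analytic decay. It is also stable on the finite unions and the compact analytic families of such spaces for which the lower bound is less than $R$. For generators whose translates form a frame, polynomial decay is enough. When the lattice is known, it suffices to apply one filter and to sample its output on an explicit set. We also prove that neither the strict inequality for the rate nor the quasi-analyticity can be dropped.

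As in \cite{OU08}, the sampling set is a limit of small perturbations at increasing scales. Our perturbations are random, and each of them takes care of an infinite-dimensional family of spaces. This is possible because, on a large cube, the information needed to describe the generators is negligible compared with the number of samples. The sums that are not closed are handled with the resolution of singularities of Bierstone and Milman \cite{BM04}. The proofs establish existence, and we do not estimate the stability constants.

The rest of the article goes as follows. Section \ref{s2} fixes the notation and recalls some known results, and Section \ref{s3} states the main theorems. In Section \ref{s4} we prove a perturbation lemma for unions of finite-dimensional subspaces and transfer it to $L^2(\R^n)$. In Section \ref{s5} we construct universal sampling sets for a class of FSISs that we call regular. In Section \ref{s6} we show that quasi-analytic decay implies regularity, which completes the existence proofs. Section \ref{s7} contains the necessary conditions and the example.

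\section{Preliminaries}\label{s2}

We write $\hat f(\w)=\int f(x)e^{-2\pi i\w\cdot x}dx$ and $t_xf=f(\cdot-x)$. We set $Q=[0,1)^n$, and $K_L=[-L,L]^n$ for $L\in\N$. The space $PW_\Omega$ consists of the $f\in L^2(\R^n)$ with $\hat f=0$ outside $\Omega$. The letter $a$ denotes a multi-index, and the constants $C$ and $c$ may change from line to line.

\subsection{Shift-invariant spaces}

For a finite family $\Phi\subseteq L^2(\R^n)$, let $E(\Phi)$ be the family of its integer translates and let $S=S(\Phi)$ be their closed span. We use the following facts from \cite{BDR94,Bow00}.

The fiber map $\tau f(\w)=\{\hat f(\w+l)\}_{l\in\Z^n}$ is unitary from $L^2(\R^n)$ onto $L^2(Q,\ell^2(\Z^n))$. A function $f$ belongs to $S$ if and only if $\tau f(\w)\in J_S(\w):=\operatorname{span}\tau\Phi(\w)$ a.e. The orthogonal projections satisfy $\tau(P_Sf)(\w)=P_{J_S(\w)}\tau f(\w)$. The length $\len(S)$ is the essential supremum of $\dim J_S(\w)$. Finally, let $\G_\Phi(\w)$ be the Gram matrix of $\tau\Phi(\w)$. Then $E(\Phi)$ is a frame for $S$ with constants $\alpha,\beta$ if and only if the spectrum of $\G_\Phi(\w)$ lies in $\{0\}\cup[\alpha,\beta]$ a.e.

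For an invertible matrix $B$, let $S_B(\Phi)$ be the closed span of the $B\Z^n$-translates of $\Phi$. With $D_Bf=|\det B|^{-1/2}f(B^{-1}\cdot)$ we have $S_B(\Phi)=D_BS$, where $S=S(D_B^{-1}\Phi)$. The \emph{density} of this space is
$$\dens(D_BS):=\frac1{|\det B|}\int_Q\dim J_S(\w)\,d\w .$$

\subsection{Decay of the generators}

For $s\geq0$, let $W_s$ be the space of functions with
$$\|\phi\|_{(s)}:=\sum_{j\in\Z^n}(1+|j|)^s\|\phi\|_{L^2(j+Q)}<\infty .$$
The fiber $\tau\phi(\w)$ is the sequence of Fourier coefficients of the periodization of $e^{-2\pi i\w\cdot x}\phi(x)$. Hence, for all $\w,\w'\in\R^n$,
\begin{equation}\label{holder}
\|\tau\phi(\w)\|\leq\|\phi\|_{(0)},\qquad
\|\tau\phi(\w)-\tau\phi(\w')\|\leq C\|\phi\|_{(s)}|\w-\w'|^{\min(s,1)} .
\end{equation}

A \emph{weight sequence} is a sequence $M=\{M_p\}_{p\geq0}$ such that $M_0=1\leq M_1$, the sequence $M_p/p!$ is logarithmically convex, and $M_{p+1}\leq C^{p+1}M_p$. It is \emph{quasi-analytic} if $\sum_pM_p/M_{p+1}=\infty$. Let $H_M$ be the Hilbert space of functions with
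$$\|\phi\|_M^2:=\sum_{p\geq0}M_p^{-2}\,\big\||x|^p\phi\big\|_{2}^2<\infty .$$
We say that $\Phi$ has \emph{quasi-analytic decay} if $\Phi\subseteq H_M$ for some quasi-analytic $M$. Linear changes of variables preserve this property, since they only replace $M_p$ by $C^pM_p$. The property holds if $e^{c|x|}\phi\in L^2$, and even if $e^{c|x|/\log(2+|x|)}\phi\in L^2$, for some $c>0$ and all $\phi\in\Phi$. The weights $e^{c|x|^\sigma}$ with $\sigma<1$ correspond to sequences that are not quasi-analytic. No smoothness of the generators is required.

\begin{definition}
An \emph{analytic family} is a collection $\Phi_\g=\{\phi_{1,\g},\dots,\phi_{q,\g}\}$, $\g\in\Gamma$, where $\Gamma$ is a compact subset of a Euclidean space and each $\g\mapsto\phi_{j,\g}$ is a real analytic map from a neighborhood of $\Gamma$ into $H_M$, for a fixed quasi-analytic $M$.
\end{definition}

Any finite collection of finite subsets of such an $H_M$ is an analytic family, with $\Gamma$ finite. Another example is given by $q$ Gaussian pulses whose centers, modulations and positive definite covariances range over a compact set. The pulses are allowed to collide.

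\subsection{Two known results}

We always take a $\delta$-net of a set to be contained in that set.

\begin{theorem}[\cite{KT59}]\label{KT}
Let $q>0$. A bounded subset of the H\"older space $C^q$ on a cube of $\R^n$ has, for $0<\delta<1$, a $\delta$-net in the uniform norm with at most $\exp(C\delta^{-n/q})$ elements.
\end{theorem}

\begin{theorem}[\cite{MM10}, see also \cite{OU08}]\label{MM}
For each $\eps>0$ there is a uniformly discrete set $Y\subseteq\R^n$ of uniform density $\eps$, namely any simple quasicrystal of that density, such that for every compact $\Omega$ with $|\Omega|<\eps$,
$$\|f\|^2\leq C_\Omega\sum_{y\in Y}|f(y)|^2\quad\forall\,f\in PW_\Omega .$$
\end{theorem}

\section{The sampling operator}\label{s3}

A \emph{sampling set} is a Bessel sequence $\Psi=\{\psi_i\}_{i\in I}$ in $L^2(\R^n)$. Its \emph{sampling operator} is $Af=\{\langle f,\psi_i\rangle\}_{i\in I}$. We call $A$, or $\Psi$, \emph{stable} on a set $\chi$ if there are $0<\alpha\leq\beta<\infty$ with
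$$\alpha\|f-g\|^2\leq\|Af-Ag\|^2\leq\beta\|f-g\|^2\quad\forall\,f,g\in\chi .$$
We say that $A$ is \emph{bounded below} on a set $\CC$ if there is $c>0$ with $\|Af\|\geq c\|f\|$ for all $f\in\CC$. Thus $A$ is stable on $\bigcup_\g S_\g$ if and only if it is bounded below on $\bigcup_{\g,\ti}\overline S_{\g,\ti}$.

In order to count samples per unit volume, we attach each $\psi_i$ to a \emph{node} $x_i\in\R^n$. Nodes may be repeated.

\begin{definition}
The set $\Psi$ has \emph{finite range} if each $\psi_i$ is supported in a ball of fixed radius about $x_i$. It is \emph{localized} if $A$ is a limit, in the operator norm, of sampling operators of finite range with the same nodes. It has \emph{rate} $R$ if
$$N^{-n}\,\#\{i: x_i\in y+NQ\}\longrightarrow R\quad\text{as }N\to\infty,\text{ uniformly in }y\in\R^n .$$
\end{definition}

For instance, the integer translates of $m$ functions in $W_0$ form a localized sampling set of rate $m$. Our main result is the following.

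\begin{theorem}\label{main}
Let $R>0$ and $0\leq r<s$. There is a localized sampling set $\{\psi_\lambda\}$ of rate $R$, with nodes $\lambda\in R^{-1/n}\Z^n$ and
\begin{equation}\label{decay}
|\partial^a\psi_\lambda(x)|\leq C_a(1+|x-\lambda|)^{-r}\quad\text{for all }a,\lambda,x,
\end{equation}
which is stable on each of the following sets. Here $B$ is any invertible matrix and $\Phi$ is finite.
\begin{enumerate}
\item[i)] Every space $S_B(\Phi)$ of density less than $R$ such that $\Phi\subseteq W_s$ and the $B\Z^n$-translates of $\Phi$ form a frame for it.
\item[ii)] Every space $S_B(\Phi)$ of density less than $R$ such that $\Phi$ has quasi-analytic decay.
\item[iii)] Every union $\bigcup_{\g\in\Gamma}S_\g$, where $S_\g=S_B(\Phi_\g)$ for an analytic family $\{\Phi_\g\}$ and all the spaces $\overline S_{\g,\ti}$ have density less than $R$.
\item[iv)] Every space $PW_\Omega$ with $\Omega$ compact and $|\Omega|<R$.
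\end{enumerate}
\end{theorem}

When the lattice is known, one filter is enough. Fix $\zeta\in\R^n$ such that $1,\zeta_1,\dots,\zeta_n$ are linearly independent over the rationals.

\begin{theorem}\label{filter}
Let $k\in\N$, $\eps>0$, $r\geq0$ and $s>kr$. Let $X$ be the union, counted with multiplicity, of the cosets $j\zeta+\Z^n$, $0\leq j<k$, and of the set $Y$ of Theorem \ref{MM}. There is a function $\psi$ with $|\partial^a\psi(x)|\leq C_a(1+|x|)^{-r}$ for all $a$, such that $\{t_x\psi\}_{x\in X}$ is a localized sampling set of rate $k+\eps$ which is stable on all the sets in {\rm i)--iii)} above, with $B$ the identity and with ``less than $R$'' replaced by ``at most $k$''.
\end{theorem}

The next theorem shows that the condition on the rate is optimal, and that shift-invariant sampling sets cannot be universal.

\begin{theorem}\label{necessary}
Let $A$ be the operator of a localized sampling set of rate $R$.
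\begin{enumerate}
\item[i)] If $A$ is stable on $S_B(\Phi)$, with $\Phi\subseteq L^2(\R^n)$ finite, then $R\geq\dens(S_B(\Phi))$.
\item[ii)] Fix a subspace of $L^2(Q)$ of dimension $2k$. If $A$ is stable with constants $\alpha,\beta$ on $S(\Phi)$ for every orthonormal $k$-tuple $\Phi$ in that subspace, then
$$R\geq k\,(1+\alpha/\beta).$$
\end{enumerate}
Moreover, if $\Psi$ is finite and $E(\Psi)$ is a Bessel sequence, then there is $\phi\in C_c^\infty$ with orthonormal integer translates such that $E(\Psi)$ is not stable on $S(\phi)$.
\end{theorem}

We will see in Section \ref{s6} that $\dens(S(\Phi))=\len(S(\Phi))$ when $\Phi$ has quasi-analytic decay. Theorems \ref{main} and \ref{necessary} therefore determine the minimal sampling rate.

\begin{corollary}
Let $\chi=\bigcup_{\g\in\Gamma}S(\Phi_\g)$ for an analytic family $\{\Phi_\g\}$. The infimum of the rates of the localized sampling sets that are stable on $\chi$ is equal to $\max_{\g,\ti}\len(\overline S_{\g,\ti})$.
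\end{corollary}

\begin{remark}
The infimum need not be attained. Let $\Phi_\g$ run over the orthonormal $k$-tuples in a subspace of $L^2(Q)$ of dimension $4k$. Then the infimum is $2k$, while part ii) of Theorem \ref{necessary} forces $R\geq2k(1+\alpha/\beta)$. If $M$ is not quasi-analytic, there may be no stable localized sampling set of any finite rate, even for two spaces with one generator in $H_M$ each (Example \ref{example}).
\end{remark}

\begin{remark}
The lower stability constant in Theorem \ref{main} has to depend on the model. Indeed, the spaces in ii) have dense union in $L^2(\R^n)$, and stability on $L^2(\R^n)$ is excluded by Theorem \ref{necessary}. Some filtering is also necessary, since a generator can vanish on any given discrete set.
\end{remark}

\section{Unions of finite-dimensional subspaces}\label{s4}

\subsection{A perturbation lemma}

We first show that any matrix can be made stable on exponentially many subspaces by a small perturbation, with a lower bound proportional to the size of the perturbation. The proof combines the usual net argument for unions of subspaces (see \cite{BD09}) with Gaussian smoothing (see \cite{SST06}).

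\begin{lemma}\label{perturb}
Given $0<\rho<1$ and $\ell\in\N$, there is $\kappa>0$ with the following property. Let $m\in\N$, let $T$ be an $m\times\ell m$ matrix, and let $\EE$ be a union of at most $2^m$ subspaces of $\C^{\ell m}$ of dimension at most $\rho m$. Then for each $\eps>0$ there is a matrix $G$ with $\|G\|\leq\eps$ and
$$\|(T+G)v\|\geq\kappa\eps\|v\|\quad\forall\,v\in\EE .$$
\end{lemma}

\begin{proof}
Let $G$ have independent centered complex Gaussian entries of variance $1/m$. By the standard estimate for the norm of a Gaussian matrix, there is $C_0=C_0(\ell)$ such that $\|G\|\leq C_0$ with probability at least $3/4$. Since $T$ is arbitrary, we may rescale and assume $\eps=C_0$.

Consider the norm $\|v\|_*=\|Tv\|+C_0\|v\|$, and let $\kappa\leq1/4$. In each of the subspaces, choose a $\kappa$-net of the unit sphere for this norm, with at most $(3/\kappa)^{2\rho m}$ points. Let $v$ be one of these points.

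If $\|v\|\leq1/(4C_0)$, then $\|Tv\|\geq3/4$. In this case $\|(T+G)v\|\geq1/2\geq2\kappa$ whenever $\|G\|\leq C_0$.

Suppose that $\|v\|>1/(4C_0)$. The density of $Gv$ is at most $(m/(\pi\|v\|^2))^m$, and a ball of radius $2\kappa$ in $\C^m$ has volume $\pi^m(2\kappa)^{2m}/m!$. Hence
$$\mathbb P\big(\|(T+G)v\|<2\kappa\big)\leq(64eC_0^2\kappa^2)^m .$$
The sum of these probabilities over all the nets is at most $(1152\,eC_0^2\kappa^{2-2\rho})^m$. This is less than $1/2$ for a suitable $\kappa=\kappa(\rho,\ell)$.

Thus some $G$ with $\|G\|\leq C_0$ satisfies $\|(T+G)v\|\geq2\kappa$ on all the nets. Since $\|(T+G)v\|\leq\|v\|_*$ for every $v$, it follows that $\|(T+G)v\|\geq\kappa\|v\|_*\geq\kappa C_0\|v\|$ on $\EE$.
\end{proof}

\subsection{Reduction to finite dimensions}

In the rest of this section we fix $0\leq r<s$.

\begin{definition}\label{admissible}
A set $\CC\subseteq L^2(\R^n)$ is \emph{admissible} if it satisfies the following conditions.
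\begin{enumerate}
\item[a)] There is $b\in\N$ such that $\|f\|\leq b\|\hat f\|_{L^2(K_b)}$ for all $f\in\CC$.
\item[b)] For each $L\in\N$ there are $C$ and $\rho<1$ such that every $f\in\CC$ satisfies $\hat f=\hat F$ on $K_L$ for some function
$$F=\sum_{\nu=1}^J\sum_{p\in\Z^n}c_{\nu,p}\,t_{Bp}g_\nu$$
with $\|B^{\pm1}\|\leq C$, $J\leq\rho|\det B|$, $\|g_\nu\|_{(s)}\leq C$ and $\|c\|_{\ell^2}\leq C\|f\|$.
\end{enumerate}
The data $B$, $J$ and $g_\nu$ may depend on $f$.
\end{definition}

We now introduce coordinates. Fix a real $w\in C^\infty(\R^n)$, supported in $[-\frac12,\frac12]^n$, with $\sum_{l\in\Z^n}w(\xi-l/2)^2=1$. Define $e_l$ by $\hat e_l=w(\cdot-l/2)$, and let $I_L=\{l\in\Z^n:|l|_\infty<2L\}$. For $l\in I_L$ the function $\hat e_l$ is supported in $K_L$. If $L>b$, Parseval's identity gives
\begin{equation}\label{parseval}
\|\hat f\|_{L^2(K_b)}^2\leq\sum_{l\in I_L}\sum_{j\in\Z^n}|\langle f,t_je_l\rangle|^2\leq\|f\|^2 .
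\end{equation}
Given $N\in\N$, we split these coefficients into blocks,
$$f^{[m]}:=\{\langle f,t_{Nm+j}e_l\rangle\}_{j\in\Z^n\cap NQ,\ l\in I_L}\in\C^{\ell N^n},\qquad m\in\Z^n,\quad\ell=\#I_L .$$

The next lemma says that the blocks of all the signals in an admissible set are very close to a union of subspaces to which Lemma \ref{perturb} applies.

\begin{lemma}\label{entropy}
Let $\CC$ be admissible and $L\in\N$. There are $\rho'<1$ and numbers $\delta_N=o(N^{-r})$ with the following property. For each large $N$ there is a union $\EE_N$ of at most $2^{N^n}$ subspaces of $\C^{\ell N^n}$, of dimension at most $\rho'N^n$, such that
$$\sum_{m\in\Z^n}\dist(f^{[m]},\EE_N)^2\leq\delta_N^2\|f\|^2\quad\forall\,f\in\CC .$$
\end{lemma}

\begin{proof}
Let $f\in\CC$ and take $F$ as in b). The constants below do not depend on $f$ or $N$. With $h_{\nu,l}(x)=\langle g_\nu,t_xe_l\rangle$ we have, for $l\in I_L$,
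\begin{equation}\label{coeff}
\langle f,t_je_l\rangle=\langle F,t_je_l\rangle=\sum_{\nu,p}c_{\nu,p}\,h_{\nu,l}(j-Bp).
\end{equation}
Since $e_l$ is a Schwartz function,
$$\|\partial^ah_{\nu,l}\|_\infty\leq C_a,\qquad\sum_{i\in\Z^n}(1+|i|)^s\sup_{i+Q}|h_{\nu,l}|\leq C .$$

Fix $\sigma$ with $r/s<\sigma<1$. Fix also a smooth $\vartheta$ with values in $[0,1]$, equal to $1$ for $|x|\leq1$ and to $0$ for $|x|\geq2$. Put $\tilde h_{\nu,l}=\vartheta(\cdot/N^\sigma)h_{\nu,l}$. By Schur's test, replacing $h$ by $\tilde h$ in (\ref{coeff}) changes the whole sequence of coefficients by at most $CN^{-\sigma s}\|f\|$ in the $\ell^2$ norm.

For $m\in\Z^n$ write $Nm=Bp_m+z$, with $p_m\in\Z^n$ and $z\in BQ$. The $m$-th block of the modified sequence is $Hc^m$, where
$$H_{(j,l),(\nu,p)}=\tilde h_{\nu,l}(j+z-Bp),\qquad c^m_{\nu,p}=c_{\nu,p_m+p},\qquad|p|\leq C_1N,$$
and $C_1$ is a sufficiently large constant. Each $c_{\nu,p}$ occurs in a bounded number of the vectors $c^m$, so $\sum_m\|c^m\|^2\leq C\|f\|^2$. A column of $H$ vanishes unless $Bp$ is within distance $CN^\sigma$ of $NQ$. Hence, for large $N$,
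$$\operatorname{rank}H\leq\frac{J\,(N+CN^\sigma)^n}{|\det B|}\leq\rho'N^n,\qquad\rho':=\frac{1+\rho}2 .$$

It remains to count the matrices $H$. Each is determined by the data $J$, $B$, $z$ and $\{\tilde h_{\nu,l}\}$. Let $\delta=N^{-n-r-2}$. Suppose that two sets of data have the same $J$ and are $\delta$-close, the functions being compared in the uniform norm. Then the entries of the two matrices differ by at most $CN\delta$, so the matrices differ in norm by at most $CN^{n+1}\delta=CN^{-r-1}$.

The parameters $J$, $B$ and $z$ are bounded. The functions $\tilde h_{\nu,l}$ are supported in $CN^{n\sigma}$ fixed unit cubes and are bounded in every $C^q$. By Theorem \ref{KT}, the set of all data that occur has a $\delta$-net whose cardinality has logarithm at most
$$C\log N+C_qN^{n\sigma}\delta^{-n/q}.$$
For a fixed large $q$ this is $o(N^n)$. Let $\EE_N$ be the union of the ranges of the matrices that come from the net. Then the lemma holds with $\delta_N=C(N^{-\sigma s}+N^{-r-1})$.
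\end{proof}

\begin{proposition}\label{countable}
Let $\CC_1,\CC_2,\dots$ be admissible sets. There is a localized sampling set $\{\psi_\lambda\}_{\lambda\in\Z^n}$ satisfying {\rm(\ref{decay})} whose operator is bounded below on each $\CC_i$.
\end{proposition}

\begin{proof}
We say that $A:L^2(\R^n)\to\ell^2(\Z^n)$ has \emph{type} $(N,L)$ if there is an $N^n\times\ell N^n$ matrix $T$ such that
$$(Af)_{Nm+j}=(Tf^{[m]})_j,\qquad m\in\Z^n,\ j\in\Z^n\cap NQ .$$
Then $\|A\|\leq\|T\|$ by (\ref{parseval}). The sampling set of $A$ consists of the $N\Z^n$-translates of finitely many Schwartz functions, so it is localized. An operator of type $(N_0,L_0)$ also has type $(N,L)$, with a matrix of the same norm, whenever $N_0$ divides $N$ and $L\geq L_0$.

Suppose that $A_0$ has type $(N_0,L_0)$ and that $\CC$ is admissible, with constant $b$ in a). Fix $L>\max(L_0,b)$ and $0<\eps\leq1$. Let $N$ be a large multiple of $N_0$, and let $T$ be the matrix of $A_0$ as an operator of type $(N,L)$. Lemmas \ref{perturb} and \ref{entropy} give a matrix $G$ with $\|G\|\leq\eps N^{-r}$ and $\|(T+G)v\|\geq\kappa\eps N^{-r}\|v\|$ on $\EE_N$. Therefore
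$$\|(T+G)v\|\geq\kappa\eps N^{-r}\|v\|-C\dist(v,\EE_N)\quad\forall\,v\in\C^{\ell N^n},$$
where $\kappa$ and $C$ do not depend on $N$. Let $A'$ be the operator with matrix $G$. We apply the inequality to each block and take $\ell^2$ norms. By a) and (\ref{parseval}),
$$\|(A_0+A')f\|\geq\big(\kappa\eps N^{-r}/b-C\delta_N\big)\|f\|\quad\forall\,f\in\CC .$$
Since $\delta_N=o(N^{-r})$, the operator $A_0+A'$ is bounded below on $\CC$ if $N$ is large.

A sampling function $\psi'_\lambda$ of $A'$ is a combination of functions $t_je_l$ with $|j-\lambda|\leq\sqrt nN$ and $l\in I_L$, and its coefficients have $\ell^2$ norm at most $\eps N^{-r}$. For these $j$ we have $1+|x-\lambda|\leq CN(1+|x-j|)$. The Cauchy-Schwarz inequality then gives
\begin{equation}\label{small}
|\partial^a\psi'_\lambda(x)|\leq C_{a,L}\,\eps\,(1+|x-\lambda|)^{-r}.
\end{equation}
Note that $L$ was fixed before $\eps$.

Now we start from the zero operator and apply this step to $\CC_1,\CC_2,\dots$ in turn. We obtain operators $A_i$ and numbers $c_i>0$ with $\|A_if\|\geq2c_i\|f\|$ on $\CC_i$. At step $i$ we choose $\eps\leq2^{-i}\min(1,c_1,\dots,c_{i-1})$, and so small that $C_{a,L}\eps\leq2^{-i}$ in (\ref{small}) for $|a|\leq i$. Then $A_i$ converges in norm to the operator $A$ of a localized sampling set that satisfies (\ref{decay}). Since $\|A-A_i\|\leq c_i$, we have $\|Af\|\geq c_i\|f\|$ on $\CC_i$.
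\end{proof}

\section{Sampling in regular shift-invariant spaces}\label{s5}

\subsection{Regular spaces}

Fix $s>0$. If $S(\Phi)$ has length $k\geq1$, let $\Phi'$ run over the subfamilies of $\Phi$ with $k$ elements, and put
$$u_\Phi(\w):=\sum_{\Phi'}\det\G_{\Phi'}(\w).$$
This is the product of the $k$ largest eigenvalues of $\G_\Phi(\w)$, for a.e. $\w$.

\begin{definition}
Let $b\in\N$. A nonzero FSIS $S$ is \emph{$b$-regular} if $S=S(\Phi)$ for some $\Phi$ such that
\begin{enumerate}
\item[(R1)] $\#\Phi\leq b$, and $\|\phi\|_{(s)}\leq b$ for all $\phi\in\Phi$;
\item[(R2)] $|\{\w\in Q:u_\Phi(\w)<t\}|\leq b\,t^{1/b}$ for all $t>0$;
\item[(R3)] $\|f\|\leq b\|\hat f\|_{L^2(K_b)}$ for all $f\in S$.
\end{enumerate}
\end{definition}

These conditions become weaker as $b$ increases. Condition (R2) allows $E(\Phi)$ to fail to be a frame, and it implies $\dens(S)=\len(S)$. Let $\Pi_b$ be the projection of $\ell^2(\Z^n)$ onto the coordinates $l\in[-b,b)^n$. Then (R3) is equivalent to
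\begin{equation}\label{tight}
\|v\|\leq b\|\Pi_bv\|\quad\forall\,v\in J_S(\w),\ \text{for a.e. }\w\in Q .
\end{equation}

\begin{remark}\label{compactproj}
Suppose that the projections $P_{J_S(\w)}$, for a.e. $\w\in Q$, belong to a set of finite rank operators that is relatively compact in norm. Then $\|(1-\Pi_b)P_{J_S(\w)}\|\leq1/2$ for a number $b\geq2$ that depends only on this set, and (\ref{tight}) follows.
\end{remark}

\begin{lemma}\label{frames}
If $\Phi\subseteq W_s$ is finite and $E(\Phi)$ is a frame for $S=S(\Phi)\neq\{0\}$, then $S$ is $b$-regular for some $b$.
\end{lemma}

\begin{proof}
By (\ref{holder}) the matrix $\G_\Phi$ is continuous, so its spectrum lies in $\{0\}\cup[\alpha,\beta]$ for every $\w$. Its rank is then a constant $k$, and $u_\Phi\geq\alpha^k$. This gives (R2). Since the rank is constant, $P_{J_S(\w)}$ is norm continuous on $\overline Q$, and Remark \ref{compactproj} gives (R3).
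\end{proof}

\subsection{Unknown lattice}

The next lemma provides expansions with bounded coefficients. We pass to a sublattice and use extra generators on the small set of frequencies where $u_\Phi$ is small.

\begin{lemma}\label{expansion}
Given $b,L\in\N$ and $\eta>0$, there are $d\in\N$ and $C$ with the following property. If $S$ is $b$-regular of length $k$ and $f\in S$, then $\hat f=\hat F$ on $K_L$, where
$$F=\sum_{\nu=1}^J\sum_{p\in\Z^n}c_{\nu,p}\,t_{dp}g_\nu,\qquad J\leq(k+\eta)d^n,\quad\|g_\nu\|_{(s)}\leq C,\quad\|c\|\leq C\|f\| .$$
The same holds for $f\in PW_\Omega$, $\Omega$ compact, with $|\Omega|$ in place of $k$ and with $d$ and $C$ depending on $\Omega$ and $\eta$.
\end{lemma}

\begin{proof}
Choose $t>0$ with $b(2t)^{1/b}(2L)^n\leq\eta/2$. Divide $Q$ into $(d+1)^n$ equal cubes $U$. By (R1) and (\ref{holder}), for all large $d$, independently of $S$, the functions $u_\Phi$ and $\det\G_{\Phi'}$ oscillate by at most $2^{-b-1}t$ on each $U$. Call $U$ \emph{bad} if $u_\Phi<t$ at its center, and \emph{good} otherwise. The bad cubes lie in $\{u_\Phi<2t\}$. By (R2) there are at most $\frac\eta2(2L)^{-n}(d+1)^n$ of them.

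Let $U^*$ be the cube of side $1/d$ concentric with $U$. Let $h_U$ be smooth, equal to $1$ on $U$ and supported in the interior of $U^*$. For $m\in L^2(U)$, let $\tilde m$ be the $d^{-1}\Z^n$-periodic function that equals $m$ on $U$ and vanishes on $U^*\setminus U$. Then
$$\tilde m(\xi)=\sum_pc_pe^{-2\pi i\,dp\cdot\xi},\qquad\|c\|^2=d^n\|m\|^2,$$
so $\tilde m\hat g$ is the Fourier transform of $\sum_pc_pt_{dp}g$.

If $U$ is good, some $\Phi'$ satisfies $\det\G_{\Phi'}\geq2^{-b-1}t$ on $U$. Hence $\tau f=\sum_{\phi\in\Phi'}m_\phi\tau\phi$ on $U$, with $\|m_\phi\|_{L^2(U)}\leq C\|f\|$. This can be written as
$$\hat f\,\one_{U+\Z^n}=\sum_{\phi\in\Phi'}\tilde m_\phi\,\hat g_{U,\phi},\qquad\hat g_{U,\phi}:=\hat\phi\sum_{l\in\Z^n}h_U(\cdot-l).$$
The periodic factor has rapidly decreasing Fourier coefficients, so $\|g_{U,\phi}\|_{(s)}\leq C$.

If $U$ is bad and $l\in\Z^n\cap[-L,L)^n$, we take $m=\hat f(\cdot+l)|_U$ and write
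\begin{equation}\label{badcube}
\hat f\,\one_{U+l}=\tilde m\,h_U(\cdot-l).
\end{equation}
Here the generator is the inverse Fourier transform of $h_U(\cdot-l)$.

Let $\hat F$ be the sum of all these pieces. We have used at most $(k+\eta/2)(d+1)^n$ generators. Since $k\leq b$, this is at most $(k+\eta)d^n$ for a large $d$ that does not depend on $S$.

For $PW_\Omega$ we use (\ref{badcube}) on all the cubes $U+l$ that meet $\Omega$. Since $\Omega$ is compact, their number is $(|\Omega|+o(1))d^n$.
\end{proof}

\begin{proposition}\label{unknown}
Let $0\leq r<s$. For $b\in\N$, let $\CC_b$ be the union of the spaces $D_BS$ such that $S$ is $b$-regular, $\|B^{\pm1}\|\leq b$ and $\dens(D_BS)\leq1-1/b$. There is a localized sampling set $\{\psi_\lambda\}_{\lambda\in\Z^n}$ satisfying {\rm(\ref{decay})} whose operator is bounded below on each $\CC_b$, and on each $PW_\Omega$ with $\Omega$ compact and $|\Omega|<1$.
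\end{proposition}

\begin{proof}
The set $\CC_b$ satisfies condition a) of Definition \ref{admissible}, with a larger constant, by (R3). To obtain b), apply Lemma \ref{expansion} with $nbL$ in place of $L$ and with $\eta=\frac12b^{-n-1}$, and then apply $D_B$. The resulting lattice is $dB\Z^n$. Since $|\det B|\geq b^{-n}$, we get $J\leq(1-\frac1{2b})|\det(dB)|$. Thus $\CC_b$ is admissible.

By the same lemma, $PW_\Omega$ is admissible when $\Omega$ is a finite union of closed rational cubes with $|\Omega|<1$. There are countably many such sets, and each compact set of measure less than $1$ is contained in one of them. Now apply Proposition \ref{countable}.
\end{proof}

\subsection{Known lattice and a single filter}

Here we choose the filter so that the samples on the cosets of $\Z^n$ control the signal outside a small set of frequencies. That set depends on the space, and the quasicrystal takes care of it.

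\begin{proposition}\label{known}
Let $k,\eps,r,s$ and $X$ be as in Theorem \ref{filter}. There is $\psi$ with $|\partial^a\psi(x)|\leq C_a(1+|x|)^{-r}$ for all $a$, such that $\{t_x\psi\}_{x\in X}$ is a localized sampling set whose operator is, for each $b$, bounded below on the union of the $b$-regular spaces of length at most $k$.
\end{proposition}

\begin{proof}
For $\psi$ with $0\leq\hat\psi\in C_c^\infty$, the set $\{t_x\psi\}_{x\in X}$ is localized, and its operator is $A_\psi f=(f*\psi)|_X$. Fix such a function $\psi_0$, and fix $b\in\N$ and $0<\delta\leq1$. We will perturb $\psi_0$ so that the operator becomes bounded below on the union of the $b$-regular spaces of length exactly $k$. For a length $k'<k$ the argument is the same, using only the first $k'$ cosets. Throughout, $\Phi$ denotes a generating family of one of these spaces that satisfies (R1) and (R2).

\emph{Step 1: the perturbation.} Let $h_0$ and $h$ be smooth functions with values in $[0,1]$. We take $h_0$ equal to $1$ on $K_b$ and supported in $K_{b+1}$, and $h$ supported in $\overline Q$ and positive in its interior. For $N\in\N$ put
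$$\hat\psi(\xi)=\hat\psi_0(\xi)+\delta h_0(\xi)+\delta N^{-r}\sum_{p\in\Z^n\cap[-bN,bN)^n}y_p\,h(N\xi-p),$$
where the $y_p$ are independent and uniformly distributed in $[0,1]$. Integration by parts bounds each derivative of the inverse Fourier transform of the last term by $C_{a,b}\,\delta N^{-r}(1+|x|/N)^{-r}$. Using also the Plancherel-P\'olya inequality, we obtain, for all $N$ and $y$,
\begin{equation}\label{smallfilter}
|\partial^a(\psi-\psi_0)(x)|\leq C_{a,b}\,\delta\,(1+|x|)^{-r},\qquad\|A_\psi-A_{\psi_0}\|\leq C_b\,\delta .
\end{equation}

Choose $L>b$ such that $\hat\psi_0$ is supported in $K_L$, and $\eta>0$ with $2\eta(2L)^n<\eps$. By Parseval's identity, the sum of the squared moduli of the samples on the $k$ cosets is
\begin{equation}\label{cosets}
\int_Q\|\A(\w)\tau f(\w)\|^2d\w,\qquad\A(\w):=\big(e^{2\pi ij\,l\cdot\zeta}\,\hat\psi(\w+l)\big)_{0\leq j<k,\ l\in\Z^n}.
\end{equation}
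We regard $\tau\Phi'(\w)$ as a matrix with $k$ columns and define
$$\Delta_\Phi(\w):=\max_{\Phi'}\big|\det\big(\A(\w)\,\tau\Phi'(\w)\big)\big| .$$

\emph{Step 2: one space.} We claim that there is $t>0$, independent of $N$ and $\Phi$, such that
\begin{equation}\label{mean}
\mathbb E\,\big|\{\w\in Q:\Delta_\Phi(\w)<3tN^{-rk}\}\big|\leq\eta .
\end{equation}
For $\w\in Q$ let $p=\lfloor N\w\rfloor$, coordinatewise. By (R2) there is $t_0>0$, independent of $N$ and $\Phi$, such that $u_\Phi(\w)\geq t_0$ and $h(N\w-p)\geq t_0$ outside a set of measure $\eta/2$. Fix such an $\w$ at which (\ref{tight}) holds.

Some $\Phi'$ has $\det\G_{\Phi'}(\w)\geq2^{-b}t_0$. By (\ref{tight}), the Gram determinant of $\Pi_b\tau\Phi'(\w)$ is at least $b^{-2k}2^{-b}t_0$. Hence there is a set $I\subseteq\Z^n\cap[-b,b)^n$ of $k$ rows such that the corresponding minor of $\tau\Phi'(\w)$ has modulus at least $c>0$.

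By the Cauchy-Binet formula, $\det(\A(\w)\tau\Phi'(\w))$ is a polynomial of degree at most $k$ in the variables $y_{p+Nl}$, and it is affine in each of them. The coefficient of $\prod_{l\in I}y_{p+Nl}$ is the product of three factors: the minor above, the number $(\delta N^{-r}h(N\w-p))^k$, and the Vandermonde determinant of the distinct numbers $e^{2\pi il\cdot\zeta}$, $l\in I$. Its modulus is therefore at least $c_1N^{-rk}$, with $c_1>0$ independent of $N$, $\Phi$ and $\w$.

If $y$ is uniform in $[0,1]$ and $z_0,z_1\in\C$, then $\mathbb P(|z_1y+z_0|<\mu|z_1|)\leq2\mu$. We fix the variables with $l\notin I$ and apply this successively to the other $k$ variables. The result is
$$\mathbb P\big(\Delta_\Phi(\w)<\mu^kc_1N^{-rk}\big)\leq2k\mu .$$
Taking $\mu=\eta/(4k)$ and integrating in $\w$ proves (\ref{mean}).

The measure in (\ref{mean}) is a sum of contributions from the $N^n$ cubes $N^{-1}(p+Q)$ that make up $Q$. They are independent and take values in $[0,N^{-n}]$. By Hoeffding's inequality, the measure exceeds $2\eta$ with probability at most $\exp(-2\eta^2N^n)$.

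\emph{Step 3: all the spaces.} In the uniform norm, $\Delta_\Phi$ is a Lipschitz function of the restrictions $\hat\phi|_{K_L}$, with a constant independent of $N$ and $y$. By (R1) these restrictions are bounded in $C^s$. So Theorem \ref{KT} gives a fixed collection of at most $\exp(CN^{nrk/s})$ of the families $\Phi$ such that, for every $y$, each $\Delta_\Phi$ is uniformly within $tN^{-rk}$ of the function of a family in the collection. Since $rk<s$, Step 2 shows that for large $N$ there is a choice of $y$ with
$$\big|\{\w\in Q:\Delta_\Phi(\w)<2tN^{-rk}\}\big|\leq2\eta\quad\text{for all }\Phi .$$

Fix this $N$ and this $y$. By (\ref{holder}) the functions $\Delta_\Phi$ are now equicontinuous. Divide $Q$ into small equal cubes on which they all oscillate by less than $tN^{-rk}$. Let $Z_\Phi$ be the union of the closed cubes on which $\Delta_\Phi$ takes a value below $tN^{-rk}$. Then $|Z_\Phi|\leq2\eta$, and there are only finitely many possible sets $Z_\Phi$.

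\emph{Step 4: stability.} Given $f\in S(\Phi)$, write $f=f_1+f_2$ with $\hat f_2=\hat f\,\one_{Z_\Phi+\Z^n}$. For a.e. $\w\in Q\setminus Z_\Phi$, some $\tau\Phi'(\w)$ is a basis of the fiber space such that $\A(\w)\tau\Phi'(\w)$ has determinant of modulus at least $tN^{-rk}$. Both $\A(\w)$ and $\tau\Phi'(\w)$ are uniformly bounded, so $\A(\w)$ is uniformly bounded below on these fiber spaces. By (\ref{cosets}),
$$\|f_1\|\leq C\|A_\psi f\| .$$
On the other hand, $f_2*\psi\in PW_\Omega$, where $\Omega=(Z_\Phi+\Z^n)\cap K_L$ is one of finitely many compact sets of measure less than $\eps$. By Theorem \ref{MM},
$$\|f_2*\psi\|\leq C\|A_\psi f_2\|\leq C(\|A_\psi f\|+\|f_1\|)\leq C\|A_\psi f\| .$$
Since $\hat\psi\geq\delta$ on $K_b$, condition (R3) gives $\|f\|\leq(b/\delta)\|f*\psi\|\leq C\|A_\psi f\|$, with $C$ independent of $\Phi$.

Finally, we start from $\psi_0=0$ and apply this construction in turn to the countably many pairs $(b,k')$ with $k'\leq k$. By (\ref{smallfilter}), the successive numbers $\delta$ can be chosen as at the end of the proof of Proposition \ref{countable}. The limit has the required properties.
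\end{proof}

\section{Sums of shift-invariant spaces that need not be closed}\label{s6}

The closure of $S(\Phi_\g)+S(\Phi_\ti)$ is generated by $\Phi_\g\cup\Phi_\ti$. If the sum is not closed, the translates of these generators cannot form a frame. In a continuous family they also degenerate as $\ti$ approaches $\g$. The next theorem shows that regularity survives both effects. We state it, use it to finish the existence proofs, and then prove it.

\begin{theorem}\label{regularity}
Let $\{\Phi_\g\}_{\g\in\Gamma}$ be an analytic family and let $s>0$. There is $b\in\N$ such that every nonzero space $S(\Phi_\g)$, $\g\in\Gamma$, is $b$-regular.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{main} and \ref{filter}]
In Theorem \ref{main} we may assume $R=1$, after a dilation. Take the sampling set of Proposition \ref{unknown}, which is stable on the spaces in iv). Each nonzero space in i) lies in some $\CC_b$ by Lemma \ref{frames}. The same is true in ii), by Theorem \ref{regularity} with $\Gamma$ a point.

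For iii), apply Theorem \ref{regularity} to the analytic family $D_B^{-1}(\Phi_\g\cup\Phi_\ti)$, $(\g,\ti)\in\Gamma\times\Gamma$. The densities of the spaces $\overline S_{\g,\ti}$ then take finitely many values, all less than $1$. So a single $\CC_b$ contains all the nonzero spaces $\overline S_{\g,\ti}$, and the operator is stable on the union.

Theorem \ref{filter} follows in the same way from Proposition \ref{known}.
\end{proof}

\subsection{Quasi-analytic maps into a Hilbert space}

Let $M$ be a quasi-analytic weight sequence. A smooth map $F$ from an open subset of a Euclidean space into a Hilbert space is \emph{of class $C^M$} if, on each compact set, $\|\partial^aF\|\leq C^{|a|+1}M_{|a|}$ for all $a$. We have $p!\leq M_p$ and $M_pM_q\leq M_{p+q}$. Hence this class contains the real analytic maps, and by Leibniz' rule it is preserved by bounded multilinear operations. By the Denjoy-Carleman theorem \cite[Section 1.3]{Hor90}, a nonzero scalar function of class $C^M$ on a connected open set has no flat point, that is, no point where its Taylor series vanishes.

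We use the following case of \cite[Theorem 5.9]{BM04}. Let $v\not\equiv0$ be a real function of class $C^M$ on a ball, and let $Z$ be a compact subset of the ball. Then there is a smooth proper map $\pi$ from a manifold onto a neighborhood of $Z$, which is a finite composition of blowings-up, with the following property. Near each point of the manifold, in suitable coordinates centered at that point, $v\circ\pi$ is a monomial times a smooth function without zeros.

\begin{lemma}\label{directions}
Let $F$ be a map of class $C^M$ into a Hilbert space, and let $Z$ be a compact subset of its domain. Then
$$\{F(x)/\|F(x)\|:x\in Z,\ F(x)\neq0\}$$
is relatively compact in the norm topology.
\end{lemma}

\begin{proof}
The statement is local, so we may assume that the domain is a ball and that $F\not\equiv0$. Apply the result above to $v=\|F\|^2$. Since $v\geq0$, the exponents of the monomials are even. Thus, on a small coordinate cube,
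$$\|F(\pi(y))\|^2=y^{2a}v_0(y),\qquad v_0>0 .$$
In particular $F\circ\pi$ vanishes to order $a_1$ on $\{y_1=0\}$. By Taylor's formula with integral remainder, $F\circ\pi=y_1^{a_1}F_1$ with $F_1$ smooth. By continuity, $\|F_1\|^2$ is given by the same expression with the factor $y_1^{2a_1}$ removed. Repeating this for the other variables, we get $F\circ\pi=y^a\tilde F$, where $\tilde F$ is smooth and $\|\tilde F\|^2=v_0>0$.

Where it is defined, the direction of $F\circ\pi$ is therefore $\pm\tilde F/\|\tilde F\|$. These vectors form a compact set when $y$ runs over a smaller closed cube. Finitely many such cubes cover the compact set $\pi^{-1}(Z)$.
\end{proof}

\begin{lemma}\label{sublevel}
Let $\mathcal F$ be a compact subset of $C^\infty((-1,2)^n)$ consisting of real functions without flat points. Then there is $C$ such that
$$|\{\w\in Q:|v(\w)|<t\}|\leq Ct^{1/C}\quad\forall\,v\in\mathcal F,\ t>0 .$$
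\end{lemma}

\begin{proof}
Let $v_0\in\mathcal F$ and $\w_0\in\overline Q$. There are a unit vector $e$, an integer $q\geq0$ and $c>0$ such that $|\partial_e^qv|\geq c$ on a ball about $\w_0$, for all $v$ near $v_0$. If $q=0$, the set $\{|v|<t\}$ misses the ball for $t\leq c$. If $q\geq1$, it meets each chord parallel to $e$ in a set of measure at most $C_q(t/c)^{1/q}$, by the one-dimensional sublevel set estimate (see \cite{CCW99}). We conclude by Fubini's theorem and the compactness of $\mathcal F\times\overline Q$.
\end{proof}

\subsection{Regularity of analytic families}

We work in the Hilbert space $\bigwedge^k\ell^2(\Z^n)$, normalized so that $\|x_1\wedge\dots\wedge x_k\|^2$ is the Gram determinant of $x_1,\dots,x_k$. For $V$ in this space, define an operator $T_V$ on $\ell^2(\Z^n)$ by
$$\langle T_Vx,y\rangle=\|V\|^2\langle x,y\rangle-\langle x\wedge V,y\wedge V\rangle .$$
The map $V\mapsto T_V$ is a bounded real-quadratic map into the bounded operators. If $V=x_1\wedge\dots\wedge x_k$ and $P$ is the projection onto the span of the $x_j$, then $\langle x\wedge V,y\wedge V\rangle=\|V\|^2\langle(1-P)x,y\rangle$. Hence
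\begin{equation}\label{TV}
T_V=\|V\|^2P .
\end{equation}

\begin{proof}[Proof of Theorem \ref{regularity}]
We have $\partial^a\tau\phi=\tau((-2\pi ix)^a\phi)$, and $\|\phi\|_{(0)}\leq C\|(1+|x|^n)\phi\|_2$. Using (\ref{holder}) and $M_{p+n}\leq C^{p+1}M_p$, we obtain
\begin{equation}\label{CM}
\|\partial^a\tau\phi(\w)\|\leq C^{|a|+1}M_{|a|}\|\phi\|_M\quad\forall\,\w\in\R^n,\ \phi\in H_M .
\end{equation}
Select $k$ of the $q$ generators, say the first $k$, and put
$$V_\g(\w)=\tau\phi_{1,\g}(\w)\wedge\dots\wedge\tau\phi_{k,\g}(\w).$$
By (\ref{CM}) and the analyticity in $\g$, this map is of class $C^M$ in $(\g,\w)$. Its norm is $\Z^n$-periodic in $\w$. Let $\Gamma'=\{\g\in\Gamma:V_\g\not\equiv0\}$. For $\g\in\Gamma'$, Lemma \ref{sublevel} applied to the single function $\|V_\g\|^2$ shows that $V_\g\neq0$ a.e. So $S'_\g:=S(\phi_{1,\g},\dots,\phi_{k,\g})$ has length $k$. We denote by $P_\g(\w)$ the projection onto its fiber space.

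Every nonzero $S(\Phi_\g)$ equals $S'_\g$ for a selection that is maximal subject to $V_\g\not\equiv0$. There are finitely many selections. It is therefore enough to prove that the spaces $S'_\g$, $\g\in\Gamma'$, are $b$-regular with a common $b$.

We begin with (R3). By Lemma \ref{directions}, the unit vectors $V_\g(\w)/\|V_\g(\w)\|$ with $(\g,\w)\in\Gamma\times\overline Q$ and $V_\g(\w)\neq0$ form a relatively compact set. By (\ref{TV}), so do the corresponding projections. Remark \ref{compactproj} gives $b_0\geq2$ such that
\begin{equation}\label{half}
\|\Pi_{b_0}x\|\geq\tfrac12\|x\|\quad\forall\,x\in J_{S'_\g}(\w),
\end{equation}
for all $\g\in\Gamma'$ and a.e. $\w\in Q$. This proves (R3).

Next we normalize $V_\g$ as a function of $\w$. For $\kappa>0$, let $\mathcal H$ be the Hilbert space of smooth maps $V:(-1,2)^n\to\bigwedge^k\ell^2(\Z^n)$ with
$$\|V\|_{\mathcal H}^2:=\sum_a\kappa^{2|a|}M_{|a|}^{-2}\|\partial^aV\|_{L^2}^2<\infty .$$
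By Sobolev's inequality, $\mathcal H$ embeds continuously in $C^\infty$ and its elements are of class $C^M$. By (\ref{CM}), if $\kappa$ is small, then $(\phi_1,\dots,\phi_k)\mapsto\tau\phi_1\wedge\dots\wedge\tau\phi_k$ is a bounded multilinear map from $H_M^k$ to $\mathcal H$. Hence $\g\mapsto V_\g\in\mathcal H$ is real analytic. A second application of Lemma \ref{directions} shows that the maps
$$\tilde V_\g:=V_\g/\|V_\g\|_{\mathcal H},\qquad\g\in\Gamma',$$
lie in a compact subset of the unit sphere of $\mathcal H$. For each $V$ in this compact set, the function $\|V(\cdot)\|^2$ is nonzero and of class $C^M$, so it has no flat point. By Lemma \ref{sublevel}, the periodic functions $v_\g(\w):=\|\tilde V_\g(\w)\|^2$ satisfy
\begin{equation}\label{vsub}
|\{\w\in Q:v_\g(\w)<t\}|\leq Ct^{1/C}\quad\forall\,\g\in\Gamma',\ t>0 .
\end{equation}

Finally we construct new generators. Let $L=b_0+1$, and let $e_l$, $l\in I_L$, be the functions of Section \ref{s4}. Define $g_{l,\g}\in S'_\g$ by $\hat g_{l,\g}=v_\g\,\widehat{P_{S'_\g}e_l}$. By (\ref{TV}), for a.e. $\w\in\R^n$,
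$$\tau g_{l,\g}(\w)=v_\g(\w)P_\g(\w)\,\tau e_l(\w)=T_{\tilde V_\g(\w)}\tau e_l(\w).$$
The right side is smooth on $\R^n$, and each of its derivatives is bounded on $\overline Q$ uniformly in $\g$. Therefore $\|\partial^a\hat g_{l,\g}\|_{L^2(\R^n)}\leq C_a$ for all $a$, which implies $\|g_{l,\g}\|_{(s)}\leq C$.

Each vector $\tau e_l(\w)$ has at most one nonzero coordinate. So for a.e. $\w\in Q$ and all $x\in J_{S'_\g}(\w)$, (\ref{half}) gives
$$\sum_{l\in I_L}|\langle x,\tau g_{l,\g}(\w)\rangle|^2=v_\g(\w)^2\sum_{j\in\Z^n}|x_j|^2\sum_{l\in I_L}w(\w+j-l/2)^2\geq\tfrac14v_\g(\w)^2\|x\|^2 .$$
It follows that $\Phi=\{g_{l,\g}\}_{l\in I_L}$ generates $S'_\g$ and that $u_\Phi\geq(v_\g^2/4)^k$. This family satisfies (R1), and by (\ref{vsub}) it satisfies (R2), with a constant independent of $\g$.
\end{proof}

\section{Necessary conditions for stability}\label{s7}

Replacing $A$ by a nearby operator of finite range changes $\alpha$ and $\beta$ by an arbitrarily small amount. In the statements about localized sampling sets we may therefore assume that $A$ has finite range. Then the number $m_N$ of sampling functions whose support meets $NQ$ satisfies
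\begin{equation}\label{count}
m_N\leq RN^n+o(N^n).
\end{equation}
Part i) of Theorem \ref{necessary} is a version of Landau's theorem \cite{Lan67}, and it follows from the usual trace argument.

\begin{proof}[Proof of Theorem \ref{necessary}]
i) A linear change of variables multiplies the rate and the density by the same factor, so we may assume that the space is $S=S(\Phi)$. There is a finite $\tilde\Phi$ such that $E(\tilde\Phi)$ is a Parseval frame for $S$ \cite{BDR94}. Computing the Hilbert-Schmidt norm with this frame gives
$$\|\one_QP_S\|_{HS}^2=\sum_{\phi\in\tilde\Phi}\|\phi\|^2=\int_Q\tr\G_{\tilde\Phi}(\w)\,d\w=\dens(S).$$
Let $T=P_S\one_{NQ}$. Since $P_S$ commutes with integer translations, we have $\|T\|_{HS}^2=N^n\dens(S)$ and, by dominated convergence, $\|(1-\one_{NQ})T\|_{HS}^2=o(N^n)$.

By stability there is a bounded operator $A^\sharp$ with $A^\sharp Af=f$ on $S$. Then
$$T=A^\sharp A\one_{NQ}T+A^\sharp A(1-\one_{NQ})T,$$
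and the first term has rank at most $m_N$. So the squares of the singular values of $T$, after the first $m_N$, add up to $o(N^n)$. Since $\|T\|\leq1$, we get $N^n\dens(S)\leq m_N+o(N^n)$, and (\ref{count}) finishes the proof.

ii) Let $\varphi_1,\dots,\varphi_{2k}$ be an orthonormal basis of the subspace, and put $d=kN^n$. For $c=\{c_{\nu,j}\}$, with $1\leq\nu\leq k$ and $j\in\Z^n\cap NQ$, define
$$T_0c=A\sum_{\nu,j}c_{\nu,j}t_j\varphi_\nu,\qquad T_1c=A\sum_{\nu,j}c_{\nu,j}t_j\varphi_{k+\nu}.$$
We regard $T_0$ and $T_1$ as maps from $\C^d$ to $\C^{m_N}$. For $z\in\C$ let $T=T_0+zT_1$. The functions $(\varphi_\nu+z\varphi_{k+\nu})/\sqrt{1+|z|^2}$ are orthonormal, so
$$\alpha(1+|z|^2)\leq T^*T\leq\beta(1+|z|^2).$$
In the same way, $\|T_1-\bar zT_0\|^2\leq\beta(1+|z|^2)$.

Let $P$ be the projection onto the orthogonal complement of the range of $T$. It has rank $m_N-d$. From $PT_0=-zPT_1$ we get $P(T_1-\bar zT_0)=(1+|z|^2)PT_1$, and hence $\|PT_1\|^2\leq\beta/(1+|z|^2)$. Differentiating $v(z)=\log\det(T^*T)$ gives
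$$\partial_z\partial_{\bar z}v=\tr\big((T^*T)^{-1}T_1^*PT_1\big)\leq\frac\beta\alpha\,\frac{m_N-d}{(1+|z|^2)^2}.$$
Thus $v(z)-\frac\beta\alpha(m_N-d)\log(1+|z|^2)$ is superharmonic on $\C$. By the minimum principle it cannot tend to $+\infty$ at infinity. Since $v(z)\geq d\log(1+|z|^2)+d\log\alpha$, this forces $d\leq\frac\beta\alpha(m_N-d)$. Now divide by $N^n$ and use (\ref{count}).

For the last assertion, let $\Psi=\{\psi_1,\dots,\psi_m\}$, and take orthonormal smooth functions $\varphi_0,\dots,\varphi_m$ supported in the interior of $Q$. Consider the $m\times(m+1)$ matrix $\G(\w)=(\langle\tau\varphi_j(\w),\tau\psi_i(\w)\rangle)_{i,j}$. Choose a matrix in its essential range and a unit vector $x$ in the kernel of that matrix. Then $\|\G(\w)x\|$ has essential infimum zero. Put $\phi=\sum_jx_j\varphi_j$. If $\hat f=h\hat\phi$ with $h$ periodic, then $\|f\|^2=\int_Q|h|^2$, while the squared norm of the sequence of samples is $\int_Q|h(\w)|^2\|\G(\w)x\|^2d\w$. So $E(\Psi)$ is not stable on $S(\phi)$.
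\end{proof}

We close with an example showing that quasi-analyticity cannot be weakened, even if the union is known in advance and the rate is arbitrarily large.

\begin{example}\label{example}
Let $M$ be a weight sequence that is not quasi-analytic. We construct Schwartz functions $\phi_1,\phi_2\in H_M$, each of whose integer translates form a Riesz sequence, such that no localized sampling set of finite rate is stable on $S(\phi_1)\cup S(\phi_2)$.

Let $\varphi_0,\varphi_1,\dots$ be orthonormal smooth functions supported in the interior of $Q$. Choose a decreasing summable sequence $\{b_p\}$ with $b_pM_{p+1}/M_p\to\infty$. The construction of bump functions by infinite convolution \cite[Theorem 1.3.5]{Hor90}, applied to this sequence, gives smooth $\Z^n$-periodic functions $h_1,h_2,\dots$ with disjoint supports such that $\|h_l\|_{L^2(Q)}=1$ and
$$\|\partial^ah_l\|_\infty\leq C_{l,\delta}\,\delta^{|a|}M_{|a|}\quad\text{for all }a\text{ and all }\delta>0 .$$
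Define $f_l$ by $\hat f_l=h_l\hat\varphi_l$. Then $f_l=\sum_ic_l(i)\,t_i\varphi_l$ with $\|c_l\|_{\ell^2}=1$. The estimates for $h_l$ show that $f_l$ is a Schwartz function in $H_M$. Put
$$\phi_1=\varphi_0,\qquad\phi_2=\varphi_0+\sum_{l\geq1}\eps_lf_l,$$
where the $\eps_l>0$ are so small that the series converges in $H_M$ and in the Schwartz space. The Gramians of $\phi_1$ and $\phi_2$ are $1$ and $1+\sum_l\eps_l^2|h_l|^2$, so both generate Riesz sequences. Multiplying $\hat\phi_2-\hat\phi_1$ by the periodic function $\eps_l^{-1}\one_{\{h_l\neq0\}}$, we see that
$$f_l\in\overline{S(\phi_1)+S(\phi_2)}\quad\forall\,l\geq1 .$$

Suppose that an operator $A$ of finite range and finite rate is stable on the union, with lower constant $\alpha$. Let $\mu_l(j)=\|At_j\varphi_l\|^2$. Each cube $j+Q$ meets a bounded number of the supports of the sampling functions, so Bessel's inequality gives
\begin{equation}\label{mu}
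\sum_{l\geq1}\mu_l(j)\leq C_1\quad\forall\,j\in\Z^n .
\end{equation}
Each support also meets a bounded number of cubes. By the Cauchy-Schwarz inequality,
$$\alpha\leq\|At_jf_l\|^2\leq C_2\sum_{i\in\Z^n}|c_l(i)|^2\mu_l(i+j),$$
with $C_2$ independent of $j$ and $l$. We average over $j\in\Z^n\cap NQ$. Since $\mu_l$ is bounded, a fixed shift $i$ changes its average by $o(1)$, and dominated convergence yields
$$\liminf_{N\to\infty}N^{-n}\sum_{j\in\Z^n\cap NQ}\mu_l(j)\geq\alpha/C_2\quad\forall\,l\geq1 .$$
Adding these inequalities for more than $C_1C_2/\alpha$ values of $l$ contradicts (\ref{mu}).
\end{example}

\end{document}
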